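# Exact Recovery for Transformed Tensor Low-Rank Representation: Counterexamples and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*— Transformed tensor low-rank representation (TTLRR) recovers a tensor from incomplete and sparsely corrupted entries by a convex program involving a dictionary. We show that the recovery theorem of Yang et al. is false as stated, even for fully observed rank-one matrices, and give a short proof of a corrected theorem. The correction bounds the scale of the dictionary, adds a joint incoherence condition involving the dictionary, makes the rank bound proportional to the sampling rate, and measures incoherence at every position along the third mode. Examples show that none of these changes can be omitted. The regularization parameter, the single logarithm, the constant corruption rate and the success probability are retained, for every unitary transform. The proof constructs no dual certificate. It rests on one uniform $\ell_1$ sampling inequality, obtained by symmetrization and contraction. The corrupted locations are random, but their values may be chosen after the locations are known.**

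***Index Terms*— Contraction principle, recoverability guarantee, robust tensor completion, transformed tensor low-rank representation.**

## I. Introduction

Recovering low-rank data from missing and corrupted entries is a basic task in data analysis. Candès et al. [2] showed that convex programming solves it exactly for incoherent matrices. Liu and Li [6] introduced a dictionary into the analysis, and Zhou et al. [8] and Song et al. [9] treated third-order tensors. Yang et al. [1] combined these directions in the TTLRR model

$$
\min_{\mathcal Z,\mathcal E}\ \|\mathcal Z\|_{\rm TTNN}+\lambda\|\mathcal E\|_1
\quad\text{s.t.}\quad
\mathcal P_\Omega(\mathcal X)=\mathcal P_\Omega(\mathcal A\diamond_\Phi\mathcal Z+\mathcal E),
\tag{1}
$$

where $\mathcal X$ is the data, $\Omega$ is the observed set and $\mathcal A$ is the dictionary. Their main theorem [1, Th. 1] asserts exact recovery under a rank bound with a single logarithm.

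That statement is false, so we do not prove it in its printed form. We prove its conclusion under corrected hypotheses and justify each correction by an example. The examples concern the statement only, since we have not seen the supplementary proof of [1].

The idea of our proof is simple. Moving away from the true tensor by $\mathcal H$ raises the $\ell_1$ term by the mass of $\mathcal H$ on the clean entries, and lowers it by at most the mass on the corrupted entries. We show that both masses are close to their expectations, simultaneously for all $\mathcal H$, up to an error that the objective can absorb.

The contributions are as follows.

1) *Corrected Guarantee:* Suppose that the dictionary spans the columns of the data and is bounded in scale, and that ordinary and joint incoherence bounds hold relative to the sampling rate. Then (1) tolerates a small constant rate of randomly located corruptions with arbitrary values (Theorem 1 and Corollary 1).

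2) *Short Proof:* One sampling inequality (Lemma 2) and the subgradient inequality give the result. We need no golfing scheme, Neumann series, concentration of the sampling operator on the tangent space, or removal of random signs.

3) *Counterexamples:* We refute the printed theorem, show that retuning $\lambda$ cannot repair it, and show that each correction is needed.

Section II fixes notation and Section III reviews related works. Section IV states the guarantee, Section V proves it, and Section VI gives the counterexamples. Section VII concludes.

## II. Notations and Preliminaries

Put

$$
n=\max(n_1,n_2),\quad n_{(2)}=\min(n_1,n_2),\quad N=n_1n_2n_3,\quad \ell=\log(nn_3),
$$

and assume $nn_3\ge2$. The letter $C$ denotes absolute constants. Tensors may be complex, which covers real data as a special case. The entrywise norms are $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The unit tensor at $\omega=(i,j,t)$ is $\mathfrak e_\omega$, and $\mathcal P_\Lambda$ sets the entries outside $\Lambda$ to zero. We write $\Lambda\sim{\rm Ber}(q)$ if $\Lambda$ contains each index independently with probability $q$.

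### A. Transformed Tensor Algebra

Fix a unitary $\Phi\in\mathbb C^{n_3\times n_3}$. The $k$th transformed slice of a tensor $\mathcal X$ is the matrix

$$
X_k=\sum_t\Phi_{kt}\,\mathcal X(:,:,t).
$$

The product $\diamond_\Phi$, conjugate transpose, pseudoinverse and singular value decomposition (SVD) act on these slices separately. The tubal rank is $\max_k\operatorname{rank}X_k$. Set

$$
\|\mathcal X\|_{\rm TTNN}=\sum_k\|X_k\|_*,\qquad \|\mathcal X\|=\max_k\|X_k\|.
$$

The transform preserves the entrywise inner product, so $|\langle\mathcal X,\mathcal Y\rangle|\le\|\mathcal X\|\,\|\mathcal Y\|_{\rm TTNN}$.

### B. Probabilistic Tools

We use four textbook facts. Here $p\ge2$, the $\varepsilon_\omega$ are independent uniform signs, and $S$ is a bounded set of real vectors.

*Symmetrization* [17, Sec. 6.1]: If the $\delta_\omega$ are independent Bernoulli variables with mean $q$, independent of the signs, then

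$$
\Big\|\sup_{x\in S}\Big|\sum_\omega(\delta_\omega-q)x_\omega\Big|\Big\|_{L^p}\le2\Big\|\sup_{x\in S}\Big|\sum_\omega\varepsilon_\omega\delta_\omega x_\omega\Big|\Big\|_{L^p}.
$$

*Contraction* [17, Th. 4.12]:

$$
\Big\|\sup_{x\in S}\Big|\sum_\omega\varepsilon_\omega|x_\omega|\Big|\Big\|_{L^p}\le2\Big\|\sup_{x\in S}\Big|\sum_\omega\varepsilon_\omega x_\omega\Big|\Big\|_{L^p}.
$$

*Bernstein's inequality* [18, Sec. 2.8]: A sum of independent centered scalars, each of modulus at most $M$ and with total variance at most $\sigma^2$, has $L^p$ norm at most $C(\sigma\sqrt p+Mp)$.

*Gaussian matrices* [18, Sec. 7.3]: A $d\times d$ standard Gaussian matrix $Y$ satisfies $(\mathbb E\|Y\|^p)^{1/p}\le C(\sqrt d+\sqrt p)$.

## III. Related Works

### A. Matrix-Based Recovery

Candès et al. [2] built a dual certificate from the golfing scheme of Gross [3] and a least-squares correction. They then passed from random to fixed signs by elimination and derandomization. Li [4] gave a golfing proof for incomplete and corrupted data. Both results assume joint incoherence and have a squared logarithm in the rank bound.

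Chen [5] gave evidence, based on the planted clique problem, that joint incoherence is unavoidable when entries are corrupted. Our Example 1 is an elementary instance of that obstruction. Liu and Li [6] analyzed dictionaries by dual certificates. As we recall, a dictionary-dependent joint coherence parameter similar to ours appears in [7].

Hariri [10] and Yan et al. [11] recently obtained a single logarithm for uncorrupted matrix completion, without joint incoherence. Their proofs estimate high moments of polynomial certificates. Our theorem does not contain theirs.

The closest precursor of our sampling inequality that we know in robust recovery is due to Gong et al. [12]. They bounded the $\ell_1$ mass on a random set by chaining, for matrices in the tangent space and ranks up to about $\sqrt n$.

### B. Tensor-Based Recovery

Zhou et al. [8] studied the dictionary model with full observation and the Fourier transform. Song et al. [9] treated missing entries and arbitrary unitary transforms without a dictionary. They used golfing and the noncommutative Bernstein inequality, assumed joint incoherence, and obtained a squared logarithm.

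### C. Origin of the Techniques

Symmetrization and contraction are the classical way to sample a subspace in $\ell_1$; see Talagrand [13] and Cohen and Peng [14]. They also underlie error bounds for noisy matrix completion [15]. On a subspace, our Lemma 2 follows that classical argument. The step we add is to extend the inequality to all tensors, charging the component outside the subspace to the nuclear norm. This extension replaces the certificate. The Gaussian comparison in Lemma 1 is the method of Bandeira and van Handel [16].

## IV. Recovery Guarantee for TTLRR

### A. Model Formulation

Let $\mathcal L,\mathcal A\in\mathbb C^{n_1\times n_2\times n_3}$ be fixed. The set $\Omega$ is uniform among the sets of size $m=\rho N\ge1$. Each observed index is independently corrupted with probability $\gamma$. Let $B$ be the corrupted set and $\Gamma=\Omega\setminus B$ the clean set. We observe $\mathcal X=\mathcal L+\mathcal E_*$ on $\Omega$, where $\mathcal E_*$ is supported on $B$.

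We assume throughout that

$$
\operatorname{range}L_k\subseteq\operatorname{range}A_k\quad\text{for every }k. \tag{2}
$$

This follows from the two dictionary assumptions of [1], namely $\mathcal P_{\mathcal U_{\mathcal A}}(\mathcal U)=\mathcal U$ and equal ranks of the $A_k$. The target representation is $\mathcal Z_*=\mathcal A^\dagger\diamond_\Phi\mathcal L$, and (2) gives $\mathcal A\diamond_\Phi\mathcal Z_*=\mathcal L$.

Let $r\ge1$ be the tubal rank of $\mathcal L$. Let $\mathcal U,\mathcal V$ be its skinny singular factors, and let $\mathcal U_{\mathcal A}$ be the skinny left factor of $\mathcal A$. Write $\mathring{\mathfrak e}_{it}$ for the tensor column whose only nonzero entry is a one at $(i,1,t)$. Define

$$
\begin{aligned}
\mu_1&=\frac{n_2n_3}{r}\max_{j,t}\|\mathcal V^H\diamond_\Phi\mathring{\mathfrak e}_{jt}\|_F^2,&
\mu_2&=\frac{n_1n_3}{r}\max_{i,t}\|\mathcal U^H\diamond_\Phi\mathring{\mathfrak e}_{it}\|_F^2,\\
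\mu_1^{\mathcal A}&=\mu_1\max_{i,t}\|\mathcal U_{\mathcal A}^H\diamond_\Phi\mathring{\mathfrak e}_{it}\|_F^2,&
\mu^{\mathcal A}&=\max\{\mu_2,\mu_1^{\mathcal A}\}.
\end{aligned}
\tag{3}
$$

The parameters in [1] are the same, except that only $t=1$ is used. The two versions agree for the Fourier transform and for $n_3=1$.

With its version of (3), [1, Th. 1] claims the following. If

$$
\lambda=\frac1{\sqrt{\rho nn_3}},\qquad r\le\frac{c_r\,n_{(2)}}{\mu^{\mathcal A}\,\ell},\qquad \gamma\le c_\gamma, \tag{4}
$$

then $(\mathcal Z_*,\mathcal E_*)$ is the unique minimizer of (1) with probability at least $1-4(nn_3)^{-8}$.

### B. Theoretical Analysis

Let $P_k$, $Q_k$ and $\Pi_k$ be the orthogonal projections onto the ranges of $L_k$, $L_k^H$ and $A_k$. By (2), the formula

$$
(\mathcal P_T\mathcal X)_k=P_kX_k+(\Pi_k-P_k)X_kQ_k \tag{5}
$$

defines an orthogonal projection onto a space $T$ of tensors. Write $\mathcal H^\perp=\mathcal H-\mathcal P_T\mathcal H$. Take compact SVDs $(\mathcal Z_*)_k=\hat U_k\hat S_k\hat V_k^H$, and define $\nu$, $\alpha$ and a tensor $\mathcal G$ by

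$$
\nu=\frac1n+\max_\omega\|\mathcal P_T\mathfrak e_\omega\|_F^2,\qquad
\alpha=\max_k\|(I-P_k)A_k\|,\qquad
G_k=(A_k^\dagger)^H\hat U_k\hat V_k^H .
$$

The number $\nu$ measures ordinary incoherence. The number $\alpha\le\|\mathcal A\|$ measures the dictionary outside the column space of the data. For the identity dictionary, $G_k$ is the polar factor of $L_k$, so $\|\mathcal G\|_\infty$ measures the usual joint incoherence.

**Theorem 1 (Main Result):** There is an absolute constant $c>0$ with the following property. Suppose that (2) holds, $\lambda>0$, and

$$
\nu\ell\le c\rho,\qquad \gamma\le c,\qquad \|\mathcal G\|_\infty\le c\lambda\rho,\qquad \lambda\alpha\sqrt{\rho n}\le1. \tag{6}
$$

Then, with probability at least $1-4(nn_3)^{-8}$, the pair $(\mathcal Z_*,\mathcal E_*)$ is the unique minimizer of (1), simultaneously for all $\mathcal E_*$ supported on $B$.

In the parameters of [1], the theorem takes the following form.

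**Corollary 1:** There are absolute constants $c_r,c_\gamma>0$ with the following property. Suppose that (2) holds and $\alpha\le\sqrt{n_3}$, which is the case if $\|\mathcal A\|\le1$. Let $\mu^{\mathcal A}$ be as in (3), and put $\mu_3^{\mathcal A}=N\|\mathcal G\|_\infty^2/r$. If

$$
\lambda=\frac1{\sqrt{\rho nn_3}},\qquad
r\le\frac{c_r\,\rho\,n_{(2)}}{\max\{\mu^{\mathcal A}\ell,\ \mu_3^{\mathcal A}\}},\qquad \gamma\le c_\gamma, \tag{7}
$$

then the conclusion of Theorem 1 holds.

*Remark:* The joint parameter $\mu_3^{\mathcal A}$ carries no logarithm. When $\mu_3^{\mathcal A}\le\mu^{\mathcal A}\ell$, condition (7) is (4) with $c_r$ replaced by $c_r\rho$. The slices of $\mathcal A$ need not have equal ranks.

## V. Proof of the Recovery Guarantee

Put $\tau=\nu\ell$, so that $n\tau\ge\ell$. Let $p$ be the even integer with $10\ell\le p<10\ell+2$. Then $p\le13\ell$, and both $N^{1/p}$ and $(2nn_3)^{1/p}$ are bounded by absolute constants.

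### A. Sampling Inequality

We first record two bounds for a random sign tensor.

**Lemma 1:** Let $\mathcal R$ have entries $\varepsilon_\omega\delta_\omega$, where the signs $\varepsilon_\omega$ and the Bernoulli variables $\delta_\omega$ of mean $q$ are all independent. Then

$$
\big\|\,\|\mathcal P_T\mathcal R\|_\infty\big\|_{L^p}\le C\sqrt{\tau(q+\tau)},\qquad
\big\|\,\|\mathcal R\|\,\big\|_{L^p}\le C\sqrt{n(q+\tau)}.
$$

*Proof:* The entry of $\mathcal P_T\mathcal R$ at $\omega$ is $\sum_\eta a_\eta\varepsilon_\eta\delta_\eta$, where $a_\eta=\langle\mathcal P_T\mathfrak e_\omega,\mathcal P_T\mathfrak e_\eta\rangle$. We have $|a_\eta|\le\nu$ and $\sum_\eta|a_\eta|^2=\|\mathcal P_T\mathfrak e_\omega\|_F^2\le\nu$. Bernstein's inequality bounds the $L^p$ norm of this entry by $C(\sqrt{q\tau}+\tau)$. Taking the maximum over $\omega$ costs a factor $N^{1/p}$, which proves the first bound.

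For the second, let $X$ be the real or imaginary part of a slice $R_k$, padded with zeros to size $n\times n$. Its entries are independent and symmetric. Each has the form $x=\sum_tb_t\varepsilon_t\delta_t$ with $\sum_tb_t^2\le1$. If $g$ is standard Gaussian, then for every integer $s\ge1$,

$$
\mathbb Ex^{2s}\le\mathbb Eg^{2s}\;\mathbb E\Big(\sum_tb_t^2\delta_t\Big)^s\le q\,\mathbb Eg^{2s}.
$$

Expand $\mathbb E\operatorname{tr}(XX^\top)^{p/2}$ over closed walks that alternate between rows and columns. Only walks using every edge an even number of times contribute. Group these by shape, that is, up to relabeling of rows and of columns.

A shape with $v\le p$ vertices has at least $v-1$ distinct edges. It therefore contributes at most $n^vq^{v-1}w=n(qn)^{v-1}w$, where $w$ is the product over its edges of the corresponding Gaussian moments. For a standard Gaussian matrix $Y$ of order $d=\lceil qn\rceil+p$, the same shape contributes at least $d(d-p)^{v-1}w\ge d(qn)^{v-1}w$. Hence

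$$
\mathbb E\|X\|^p\le\frac nd\,\mathbb E\operatorname{tr}(YY^\top)^{p/2}\le n\,\mathbb E\|Y\|^p\le n\,(C\sqrt d)^p .
$$

There are $2n_3$ matrices $X$, and $d\le Cn(q+\tau)$. The second bound follows. ∎

The next lemma is the core of the proof. Define the norm

$$
|||\mathcal H|||=\sqrt\tau\,\|\mathcal H\|_1+\sqrt n\,\|\mathcal H^\perp\|_{\rm TTNN}.
$$

**Lemma 2 (Uniform $\ell_1$ Sampling):** There is an absolute constant $C_0\ge1$ such that, if $\Lambda\sim{\rm Ber}(q)$, then with probability at least $1-(nn_3)^{-10}$,

$$
\Big|\,\|\mathcal P_\Lambda\mathcal H\|_1-q\|\mathcal H\|_1\Big|\le C_0\sqrt{q+\tau}\;|||\mathcal H|||\qquad\text{for all }\mathcal H. \tag{8}
$$

*Proof:* Let $\delta_\omega$ indicate $\omega\in\Lambda$, let $K$ be the unit ball of $|||\cdot|||$, and put

$$
F=\sup_{\mathcal H\in K}\Big|\sum_\omega(\delta_\omega-q)|\mathcal H_\omega|\Big|.
$$

The average of $|\operatorname{Re}(e^{i\varphi}z)|$ over $\varphi\in[0,2\pi]$ is $2|z|/\pi$, and $K$ is invariant under multiplication by $e^{i\varphi}$. We may thus replace $|\mathcal H_\omega|$ by $|\operatorname{Re}\mathcal H_\omega|$ at the cost of a factor $\pi/2$. Symmetrization, followed by contraction with the $\delta_\omega$ fixed, gives

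$$
\|F\|_{L^p}\le\pi\Big\|\sup_{\mathcal H\in K}\Big|\sum_\omega\varepsilon_\omega\delta_\omega|\operatorname{Re}\mathcal H_\omega|\Big|\Big\|_{L^p}
\le2\pi\Big\|\sup_{\mathcal H\in K}|\langle\mathcal R,\mathcal H\rangle|\Big\|_{L^p},
$$

with $\mathcal R$ as in Lemma 1. The last expression is linear in $\mathcal H$ inside the modulus, so we can split it along $T$. For $\mathcal H\in K$,

$$
|\langle\mathcal R,\mathcal H\rangle|
=|\langle\mathcal P_T\mathcal R,\mathcal H\rangle+\langle\mathcal R,\mathcal H^\perp\rangle|
\le\frac{\|\mathcal P_T\mathcal R\|_\infty}{\sqrt\tau}+\frac{\|\mathcal R\|}{\sqrt n}.
$$

Lemma 1 yields $\|F\|_{L^p}\le C\sqrt{q+\tau}$. By Markov's inequality, $F\le e\|F\|_{L^p}$ except with probability $e^{-p}\le(nn_3)^{-10}$. ∎

### B. Growth of the Nuclear Norm

**Lemma 3:** Let $\beta\ge0$ satisfy $\beta\alpha\le1$. For every $\mathcal D$, with $\mathcal H=\mathcal A\diamond_\Phi\mathcal D$,

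$$
\|\mathcal Z_*+\mathcal D\|_{\rm TTNN}-\|\mathcal Z_*\|_{\rm TTNN}\ge\beta\|\mathcal H^\perp\|_{\rm TTNN}-\|\mathcal G\|_\infty\|\mathcal H\|_1. \tag{9}
$$

If $\mathcal H=0$ and $\mathcal D\ne0$, the left side is strictly positive.

*Proof:* Work in one slice and drop the index $k$. Since $Z=A^\dagger L$ and $L=AZ$, the matrices $Z$ and $L$ have the same row space. Thus $\hat V\hat V^H=Q$. Put $D'=(I-\hat U\hat U^H)D(I-Q)$ and let $W$ be its polar factor. Pairing $Z+D$ with $\hat U\hat V^H+W$, which has norm at most one, gives

$$
\|Z+D\|_*\ge\|Z\|_*+\operatorname{Re}\langle\hat U\hat V^H,D\rangle+\|D'\|_*.
$$

The columns of $\hat U$ lie in the range of $A^H$. Hence $A^HG=\hat U\hat V^H$ and $\langle\hat U\hat V^H,D\rangle=\langle G,H\rangle$. The columns of $A\hat U=L\hat V\hat S^{-1}$ lie in the range of $L$, so $(I-P)A\hat U=0$. Since $\Pi H=H$, (5) gives

$$
H^\perp=(I-P)H(I-Q)=(I-P)AD'.
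$$

Therefore $\beta\|H^\perp\|_*\le\|D'\|_*$. Summing over slices and using $|\langle\mathcal G,\mathcal H\rangle|\le\|\mathcal G\|_\infty\|\mathcal H\|_1$ proves (9).

The last assertion is known from [19], and we include the argument. If $AD=0$, then $Z^HD=0$, so $(Z+D)^H(Z+D)=Z^HZ+D^HD$. No singular value decreases from $Z$ to $Z+D$, and at least one increases if $D\ne0$. ∎

### C. Proof of Theorem 1

Set $\theta=1/(16C_0)$ and $c=\theta^2$.

*1) Sampling model:* First take $\Omega\sim{\rm Ber}(\rho)$. Then $\Gamma\sim{\rm Ber}((1-\gamma)\rho)$ and $B\sim{\rm Ber}(\gamma\rho)$, so (8) holds for both sets except with probability $2(nn_3)^{-10}$.

Conditioning on $|\Omega|=m$ gives the model of the theorem. Since $m$ is a mode of $|\Omega|$, this event has probability at least $1/(N+1)\ge\frac12(nn_3)^{-2}$. Thus, in the model of the theorem, (8) holds for both sets except with probability $4(nn_3)^{-8}$. The rest of the argument is deterministic.

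*2) Clean versus corrupted entries:* By (6), $\tau\le\theta^2\rho$ and $\gamma\le\theta^2$. So $q+\tau$ is at most $2\rho$ for $\Gamma$ and at most $2\theta^2\rho$ for $B$. We keep only a fraction $\theta$ of the clean mass, which makes both error terms small. For every $\mathcal H$,

$$
\begin{aligned}
\|\mathcal P_\Gamma\mathcal H\|_1-\|\mathcal P_B\mathcal H\|_1
&\ge\theta\|\mathcal P_\Gamma\mathcal H\|_1-\|\mathcal P_B\mathcal H\|_1\\
&\ge\big(\theta(1-\gamma)-\gamma\big)\rho\|\mathcal H\|_1-2C_0\theta\sqrt{2\rho}\;|||\mathcal H|||\\
&\ge\tfrac34\theta\rho\|\mathcal H\|_1-\tfrac14\sqrt\rho\;|||\mathcal H|||\\
&\ge\tfrac12\theta\rho\|\mathcal H\|_1-\tfrac14\sqrt{\rho n}\,\|\mathcal H^\perp\|_{\rm TTNN}.
\end{aligned}
\tag{10}
$$

*3) Optimality:* Let $(\mathcal Z_*+\mathcal D,\mathcal E)$ be feasible, and put $\mathcal H=\mathcal A\diamond_\Phi\mathcal D$. On $\Omega$ we have $\mathcal E=\mathcal E_*-\mathcal H$. For any $\mathcal E_*$ supported on $B$, the triangle inequality gives

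$$
\|\mathcal E\|_1-\|\mathcal E_*\|_1\ge\|\mathcal P_\Gamma\mathcal H\|_1-\|\mathcal P_B\mathcal H\|_1+\|\mathcal P_{\Omega^c}\mathcal E\|_1 .
$$

Multiply by $\lambda$, apply (10), and add (9) with $\beta=\lambda\sqrt{\rho n}$. Since $\|\mathcal G\|_\infty\le\theta^2\lambda\rho\le\frac14\theta\lambda\rho$, the objective exceeds its value at $(\mathcal Z_*,\mathcal E_*)$ by at least

$$
\tfrac14\theta\lambda\rho\|\mathcal H\|_1+\lambda\|\mathcal P_{\Omega^c}\mathcal E\|_1 .
$$

Hence $(\mathcal Z_*,\mathcal E_*)$ is a minimizer, and every minimizer has $\mathcal H=0$ and $\mathcal E=\mathcal E_*$. The last assertion of Lemma 3 then forces $\mathcal D=0$. ∎

### D. Proof of Corollary 1

The $k$th transformed slice of $\mathfrak e_{(i,j,t)}$ is $\Phi_{kt}e_ie_j^\top$. By (5),

$$
\|\mathcal P_T\mathfrak e_{(i,j,t)}\|_F^2\le\sum_k|\Phi_{kt}|^2\big(\|P_ke_i\|^2+\|\Pi_ke_i\|^2\|Q_ke_j\|^2\big).
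$$

The first terms sum to at most $\mu_2r/(n_1n_3)$. The rows of $\Phi$ have unit length, so

$$
\max_k\|Q_ke_j\|^2\le\sum_{t}\sum_k|\Phi_{kt}|^2\|Q_ke_j\|^2\le\frac{\mu_1r}{n_2}.
$$

The second terms therefore sum to at most $\mu_1^{\mathcal A}r/n_2$. Averaging over $i$ in (3) shows that $\mu_2\ge1$. Consequently $\nu\le3\mu^{\mathcal A}r/n_{(2)}$.

Now (7) gives $\nu\ell\le3c_r\rho$ and

$$
\|\mathcal G\|_\infty^2=\frac{\mu_3^{\mathcal A}r}{N}\le\frac{c_r\rho}{nn_3}=c_r(\lambda\rho)^2.
$$

Also $\lambda\alpha\sqrt{\rho n}=\alpha/\sqrt{n_3}\le1$. Thus (6) holds with $c_r=c^2/3$ and $c_\gamma=c$. ∎

## VI. Counterexamples

Throughout, $n_1=n_2=n$ is large, $\rho N$ is an integer, $r=1$, $\Phi=I$, and $J$ is the all-ones matrix. Every dictionary below has invertible slices, so both dictionary assumptions of [1] hold. Unless stated otherwise, $n_3=1$ and $\lambda$ is as in (4).

### A. Joint Incoherence

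*Example 1:* Take $A=I$ and $\rho=1$. Let $L$ be an $h\times h$ block of ones padded with zeros, where $h=\lceil\log^2n\rceil$. Then $\mu^{\mathcal A}=n/h$. The rank condition in (4) reads $1\le c_rh/\log n$, which holds for any fixed $c_r>0$ and large $n$.

However, $\|L\|_*=h$ and $\|L\|_1=h^2$. Whenever $\lambda<1/h$, the feasible pair $(0,L+E_*)$ costs at most

$$
\lambda h^2+\lambda\|E_*\|_1<\|L\|_*+\lambda\|E_*\|_1.
$$

This includes $\lambda=n^{-1/2}$. **Thus the hypotheses of [1, Th. 1] hold, while recovery has probability zero.** For $\gamma\le c$, the only condition of (6) that fails is the bound on $\|\mathcal G\|_\infty$.

No other $\lambda$ helps. Fix $\gamma>0$, let the nonzero entries of $E_*$ equal one, and suppose $\lambda\ge1/h$. With probability tending to one, $|B|>nh^2$. Then

$$
\|E_*\|_*\le\sqrt{n|B|}<\lambda\|E_*\|_1,
$$

so $(L+E_*,0)$ is cheaper than $(L,E_*)$. Rescaling $A$ is equivalent to rescaling $\lambda$, so it does not help either.

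### B. Dependence on the Dictionary

*Example 2:* Take $L=J$ and $\rho=1$. For every invertible $A$ we have $\mu^{\mathcal A}=1$, and $L$ also satisfies the joint incoherence condition of [9] with parameter one.

First let $A=2\sqrt n\,I$. Whenever $E_*\neq0$,

$$
\|A^{-1}E_*\|_*\le\frac{\|E_*\|_1}{2\sqrt n}<\lambda\|E_*\|_1,
$$

so $(Z_*+A^{-1}E_*,0)$ is cheaper than $(Z_*,E_*)$. For $0<\gamma\le c$, the only condition of (6) that fails is the bound on $\alpha$.

Next let $A=I-(1-1/n)J/n$, so that $\|A\|=1$. Then $Z_*=nJ$ and $\|Z_*\|_*=n^2>\lambda\|L\|_1$, so $(0,L+E_*)$ is cheaper. Hence normalizing $A$ and imposing joint incoherence on $L$ alone is not enough. The joint condition has to involve the dictionary.

### C. Sampling Rate and Tube Positions

*Example 3:* Take the identity dictionary, $\gamma=0$ and $\rho\le1/2$. Let $M$ have $h$ rows of ones and all other rows zero, and suppose that $M$ is a slice of $\mathcal L$. The $h$ nonzero entries in its first column are all unobserved with probability

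$$
\prod_{s=0}^{h-1}\Big(1-\frac m{N-s}\Big)\ge\Big(1-\frac{3\rho}2\Big)^h\ge e^{-3\rho h}.
$$

On this event, setting that column to zero preserves feasibility and lowers the nuclear norm, so recovery fails. We use this observation twice.

*1) The factor $\rho$ is needed.* Fix $\rho$, and take $L=M$ with $h=\lfloor\rho^{-1}\log n\rfloor$. Then $\mu^{\mathcal A}=n/h$, so the rank condition in (4) holds for large $n$ whenever $c_r>\rho$. The last two conditions of (6) also hold, because $\alpha=1$ and $\|\mathcal G\|_\infty=(hn)^{-1/2}$. Yet the failure probability is at least $n^{-3}>4n^{-8}$.

*2) All positions $t$ are needed.* Take $n_3=2$ and $\rho=1/2$. Let the slices of $\mathcal L$ be $J$ and $M$, with $h=\lceil4/c^2\rceil$. The last two conditions of (6) hold. The parameters of [1] see only the first slice and give $\mu^{\mathcal A}=2$, so the rank condition holds for large $n$, even with the factor $\rho$. Yet the failure probability is at least the constant $e^{-3h/2}$.

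These examples show that no correction can simply be dropped. They do not show that (6) is necessary for every individual pair $(\mathcal A,\mathcal L)$.

## VII. Conclusion

The recovery theorem for TTLRR in [1] is false as printed. Its conclusion holds, with the same parameter and probability, once the scale of the dictionary and the joint incoherence are controlled, the rank bound includes the sampling rate, and incoherence is measured at all tube positions. The proof applies one $\ell_1$ sampling inequality to the clean and corrupted sets and adds the subgradient inequality. We have not optimized the constants, and we do not address the clustering theorem of [1].
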